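# Fold-LoRA: Bounding Anisotropic Gradient Scaling Independently of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In Low-Rank Adaptation (LoRA), the singular values of the factors scale the backpropagated gradient unevenly. Known remedies precondition the gradient or detach part of the forward pass. We ask whether the parameterization alone can control this anisotropy while representing exactly the $m\times n$ matrices of rank at most $r$.

For $\min(m,n)\ge r+2$, it can. We construct a 1-Lipschitz semialgebraic parameterization, Fold-LoRA, with $r(m+n)+O(r^4)$ unconstrained parameters. From every parameter value, every other matrix of rank at most $r$ is reached by a parameter change at most $D=O(r^{18})$ times the change in the matrix. The bound depends neither on the singular values nor on $m$ and $n$. Consequently, the nonzero singular values of the true Jacobian lie in $[1/D,1]$ almost everywhere. The parameterization also creates no local minimizers and no points of zero descent slope, even at the zero update. The dimension condition is sharp: if $\min(m,n)=r+1$, no semialgebraic parameterization has a finite $D$.

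We derive linear rates that are independent of the condition number. They hold locally for gradient descent near smooth points above nondegenerate minimizers. They hold globally, under smoothness, Polyak–Łojasiewicz and alignment assumptions, for a step that is implicit in the parameterization. The constants are large, and we report no experiments.

## 1 Introduction

LoRA [11] adapts a pretrained weight matrix by training an update $W=BA$ of rank at most $r$. This needs only $r(m+n)$ parameters, but it changes the geometry of training. Directions attached to small singular values learn slowly, and the point $A=B=0$ is stationary for every loss.

Oh, Baik and Lee [17] call the first effect *anisotropic gradient scaling*. They point out a conflict: an expressive forward pass needs arbitrary singular values, whereas a good backward pass should not see them. Their SDS-LoRA uses $W=Q_BA+BQ_A^\top$, where $Q_B$ and $Q_A$ are orthonormal bases that are held constant during differentiation. The resulting direction is therefore not the gradient of the parameterized loss. Their condition-number-free rate assumes that the resulting residual is negligible, and they list this assumption as a limitation. The detachment cannot simply be removed. Already for $r=1$, the term $Q_BA$ is discontinuous at $B=0$, $A\ne0$.

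This leaves open whether the conflict is real. *Is there a parameterization of the matrices of rank at most $r$ whose exact derivative is well conditioned, whatever the singular values?* One might expect not. Every smooth parameterization has spurious stationary points above rank-deficient matrices [14], and even the best factorization of $W$ has anisotropy $2\sigma_1(W)/\sigma_r(W)$ [6].

We show that such a parameterization exists once creases, like those of a ReLU network, are allowed. Our construction controls each singular direction on its own scale and folds the parameter space onto the region where this control is valid.

Our contributions are the following.

- For $\min(m,n)\ge r+2$, we construct a parameterization whose distortion is polynomial in $r$ and independent of the spectrum and the layer size. It uses no extra rank, constraint, preconditioner or stop-gradient.
- We prove that no semialgebraic parameterization has finite distortion when $\min(m,n)=r+1$. This settles semialgebraic existence for all $m,n,r$.
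- We obtain condition-number-free rates under the assumptions of Theorem 3.4. We also show that a per-step guarantee of this kind cannot hold globally for any update that is continuous in the gradient.

## 2 Related Work

**LoRA Variants.** Castin et al. [6] compute the Hessian of matrix factorization at an exact minimizer. Balanced factors are optimal and give condition number $2\sigma_1(W)/\sigma_r(W)$. Methods that separate directions from magnitudes [15, 21] optimize over Stiefel manifolds, and their guarantees still depend on the condition number.

**Modified Gradients.** Scaled gradient descent [20] and its LoRA version [22] remove the singular values from the effective gradient by preconditioning. SDS-LoRA [17] aims at the same effect by detachment. These are practical methods, but they change the update rule and leave the conditioning of the parameterized loss uncontrolled.

**Lifts of Bounded-Rank Matrices.** Levin, Kileel and Boumal [14] characterize the smooth parameterizations that preserve local minimizers or stationary points. They show that the factorization, the SVD and the desingularization [13, 18] preserve neither everywhere. Their Theorem 2.4 implies that no smooth parameterization preserves stationarity at rank-deficient matrices, so some nonsmoothness is necessary for our result.

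**Lipschitz Quotients.** Our notion of distortion is that of a Lipschitz quotient [4], and its connection with slopes is standard [12]. For positive semidefinite matrices, $X\mapsto(XX^\top)^{1/2}$ is already such a quotient [2, 3]. We use this in Section A.4. For rectangular matrices, it only reduces the problem to the singular set of balanced pairs $X^\top X=Y^\top Y$. Our main work is to parameterize that set by a Euclidean space. One ingredient adapts the broken-geodesic and second-variation arguments behind Myers' theorem [16]. The arm analogy, and the topological origin of an arm's singular configurations, appear in [10].

## 3 Proposed Method

### 3.1 Preliminaries

Fix $1\le r<\min(m,n)$, and let $\mathcal M$ be the set of real $m\times n$ matrices of rank at most $r$. We absorb the pretrained weight into the loss $\mathcal L(W)$ and write $G=\nabla\mathcal L(W)$. At a matrix $W$ of rank $r$, let $\mathcal T$ be the tangent space of $\mathcal M$, let $\mathcal P_{\mathcal T}$ be the orthogonal projection onto it, and let $\kappa=\sigma_1(W)/\sigma_r(W)$.

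We write $\|\cdot\|$ for the Frobenius norm, also on tuples, and $\|\cdot\|_2$ for the spectral norm. Eigenvalues $\lambda_j$ are in decreasing order. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. With $|X|=(X^\top X)^{1/2}$, the Araki–Yamagami inequality [2] states that

$$\big\||X|-|X'|\big\|\le\sqrt2\,\|X-X'\|. \tag{1}$$

A map is *semialgebraic* if its graph is a finite union of sets defined by polynomial equations and inequalities. We use three standard facts [5]. Maps defined by first-order formulas over the reals are semialgebraic. Such maps are analytic outside a closed null set. Bounded semialgebraic functions of one variable have one-sided limits.

### 3.2 Anisotropic Gradient Scaling as Distortion

Let $\Phi:\mathbb R^N\to\mathcal M$ be a parameterization with Jacobian $J$. To first order, a gradient step on $\mathcal L\circ\Phi$ moves $W$ against the effective gradient $JJ^\top G$. We want $JJ^\top$ to be comparable to $\mathcal P_{\mathcal T}$. An almost-everywhere bound is not enough, because creases can create local minimizers. The following condition applies at every point.

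**Definition 3.1.** A map $F:\mathcal X\to\mathcal Y$ between nonempty subsets of Euclidean spaces is an *$(L,K)$-quotient* if it is $L$-Lipschitz and, for all $x\in\mathcal X$ and $y'\in\mathcal Y$, there is $x'\in\mathcal X$ with

$$F(x')=y',\qquad \|x'-x\|\le K\|y'-F(x)\|.$$

We call $x'$ a *lift* of $y'$, and $LK$ the *distortion*.

Quotients are surjective, and their constants multiply under composition.

**Theorem 3.2.**

**(a)** If $\min(m,n)\ge r+2$, there is a semialgebraic, positively homogeneous $(1,D)$-quotient $\Phi:\mathbb R^N\to\mathcal M$ with

$$N\le r(m+n)+Cr^4,\qquad D\le Cr^{18}.$$

**(b)** If $\min(m,n)=r+1$, there is no semialgebraic $(L,K)$-quotient $\mathbb R^N\to\mathcal M$ for any finite $N,L,K$.

The proofs are in Sections A and B. From now on, $\Phi$ is the map of part (a). Define the *descent slope* of a function $f$ by

$$\operatorname{sl}f(x)=\limsup_{x'\to x}\frac{(f(x)-f(x'))_+}{\|x-x'\|}.$$

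For a differentiable function on a Euclidean space, this is the norm of the gradient.

**Corollary 3.3.**

**(a)** On an open set $\Theta_0\subset\mathbb R^N$ of full measure, $\Phi$ is analytic, its value has rank $r$, and

$$D^{-2}\,\mathcal P_{\mathcal T}\preceq JJ^\top\preceq\mathcal P_{\mathcal T}. \tag{2}$$

**(b)** For every loss and every $\theta$, with $W=\Phi(\theta)$,

$$D^{-1}\operatorname{sl}(\mathcal L|_{\mathcal M})(W)\le\operatorname{sl}(\mathcal L\circ\Phi)(\theta)\le\operatorname{sl}(\mathcal L|_{\mathcal M})(W).$$

Moreover, $\theta$ is a local minimizer of $\mathcal L\circ\Phi$ if and only if $W$ is a local minimizer of $\mathcal L|_{\mathcal M}$.

For a differentiable loss, the slope at $\theta=0$ is thus at least $D^{-1}(\sum_{i\le r}\sigma_i(G)^2)^{1/2}$. The zero parameter is stationary only if the full gradient vanishes.

### 3.3 Fold-LoRA: Controlling Each Singular Direction on Its Own Scale

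A singular vector with singular value $s$ must be able to turn at angular speed of order $1/s$. We therefore drive it by a ratio $\xi/s$, where $\xi$ is a parameter with $\|\xi\|\le s$.

Set $k=r+2$ and identify $\mathbb R^r$ with a subspace of $\mathbb R^k$ through $E=[I_r;0]$. Let $p=C_0k$, where $C_0$ is a large absolute integer. Let $\mathbb B$ be the closed unit ball in the space of $p$-tuples of skew-symmetric $k\times k$ matrices. For a subspace $V\subset\mathbb R^k$, let $SO(V)$ be the group of rotations that fix $V^\perp$ pointwise.

**Rotations from a Ball.** For $\dim V\ge3$, Lemma A.1 constructs a quotient $\gamma_V:\mathbb B\to SO(V)$ with $\gamma_V(0)=I$. It is a product of $p$ small rotations, like an arm with $p$ joints. The difficulty is at the boundary of $\mathbb B$, where a fully stretched arm must still be able to extend. Because $SO(V)$ has positive Ricci curvature, bending a long straight arm saves length. The saving is only of second order, and we give the boundary a crease that makes it first order.

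**One Rotation per Scale.** Let $S\succ0$ be $r\times r$, with eigenvalues $s_j$ and orthonormal eigenvectors $u_j$. Let $\xi=(\xi_1,\dots,\xi_r)$ satisfy $\xi_j/s_j\in\mathbb B$. Put

$$V_j=\{u_1,\dots,u_{j-1}\}^\perp\subset\mathbb R^k,\qquad \chi_1=1,\qquad \chi_j=\min\Big\{1,\frac{r(s_{j-1}-s_j)}{s_j}\Big\}\quad(j\ge2),$$

$$g_j=\gamma_{V_j}(\chi_j\xi_j/s_j),\qquad \Gamma(S,\xi)=g_1\cdots g_r\,ES. \tag{3}$$

If $V_j$ depends on the choice of eigenvectors, then $\chi_j=0$ and $g_j=I$. Hence $\Gamma$ is well defined, and $|\Gamma(S,\xi)|=S$.

**Sharing the Core.** The parameter is $\theta=(P,Z_B,\xi_B,Z_A,\xi_A)$. Here $P$ is a symmetric $r\times r$ matrix, $Z_B$ is $(m-k)\times r$, and $Z_A$ is $(n-k)\times r$. For $P\succ0$, let $\mathsf S(P,Z)$ be the unique solution $S$ of

$$PS+SP=P^2-Z^\top Z. \tag{4}$$

Call $(P,Z,\xi)$ *admissible* if $P\succ0$, $\mathsf S(P,Z)\succ0$, and $\|\xi_j\|\le\lambda_j(\mathsf S(P,Z))$ for all $j$. Let $\Omega$ be the set of $\theta$ for which both $(P,Z_B,\xi_B)$ and $(P,Z_A,\xi_A)$ are admissible. On $\Omega$, define

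$$B=\begin{bmatrix}\Gamma(\mathsf S(P,Z_B),\xi_B)\\ Z_B\end{bmatrix},\qquad A^\top=\begin{bmatrix}\Gamma(\mathsf S(P,Z_A),\xi_A)\\ Z_A\end{bmatrix},\qquad \Psi(\theta)=Q_B\,P\,Q_A^\top, \tag{5}$$

where $Q_B=B|B|^{-1}$ and $Q_A=A^\top|A^\top|^{-1}$. We will show that $\Psi$ is Lipschitz, so it extends to the closure $\overline\Omega$.

**Folding.** Let $\iota=(I_r,0,0,0,0)$ and $\tau(\theta)=\inf\{t\in\mathbb R:\theta+t\iota\in\Omega\}$. Fold-LoRA is

$$\Phi(\theta)=L_0^{-1}\,\Psi\big(\theta+2\tau(\theta)_+\,\iota\big), \tag{6}$$

where $L_0=Cr^{11/2}$ normalizes the Lipschitz constant. Nothing in (3)–(6) is detached. At a generic point, forming the three factors in (5) takes $O((m+n)r^2)$ arithmetic operations, plus a computation whose size depends only on $r$.

### 3.4 Convergence Analysis

We consider ordinary gradient descent on $\mathcal L\circ\Phi$ and the step

$$\theta_{t+1}\in\arg\min_\theta\ \langle G_t,\Phi(\theta)\rangle+\frac1{2\eta}\|\theta-\theta_t\|^2. \tag{7}$$

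Here $W_t=\Phi(\theta_t)$, $G_t=\nabla\mathcal L(W_t)$ and $\mathcal L_t=\mathcal L(W_t)$. Step (7) uses one gradient of the loss, and linearizing $\Phi$ in it gives gradient descent. A minimizer exists because $\Phi$ is Lipschitz.

Following [17], define the alignment $\alpha_t$ by

$$\|\Pi_{\rm col}G_t\|^2+\|G_t\Pi_{\rm row}\|^2=\alpha_t\|G_t\|^2.$$

The two projections are onto any $r$-dimensional spaces containing the column and row spaces of $W_t$.

**Theorem 3.4.** Let $\min(m,n)\ge r+2$.

**(a)** Let $\mathcal L$ be $C^2$, let $\theta^*\in\Theta_0$, and let $W^*=\Phi(\theta^*)$. Suppose that $\nabla\mathcal L(W^*)=0$ and that the Hessian at $W^*$, restricted to $\mathcal T$, has eigenvalues in $[\mu,\beta]$ with $\mu>0$. Then gradient descent with step $1/\beta$, started close enough to $\theta^*$, satisfies

$$\mathcal L_{t+1}-\mathcal L(W^*)\le\Big(1-\frac{\mu}{2\beta D^2}\Big)\big(\mathcal L_t-\mathcal L(W^*)\big).$$

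**(b)** Let $\mathcal L$ be $\beta$-smooth with minimum $\mathcal L^*$, and suppose that the Polyak–Łojasiewicz inequality $\|G_t\|^2\ge2\mu(\mathcal L_t-\mathcal L^*)$ holds. For $0<\eta\le1/\beta$ and any $\theta_t$, step (7) satisfies

$$\mathcal L_{t+1}-\mathcal L^*\le\Big(1-\frac{\eta\mu\alpha_t}{2D^2}\Big)(\mathcal L_t-\mathcal L^*).$$

**(c)** Let $\mathcal L(W)=\frac12\|W-W^*\|^2$ with $W^*\in\mathcal M$. From every initialization, step (7) with $\eta=1$ satisfies

$$\mathcal L_{t+1}\le\Big(1-\frac1{128\,rD^6}\Big)\mathcal L_t.$$

The proof is in Section C. The set $\Phi(\Theta_0)$ of targets covered by (a) is open and dense in $\mathcal M$. With $\eta=1/\beta$, part (b) is the rate of [17, Theorem 3.2] up to the factor $D^2$, and no residual is neglected. Part (c) needs no alignment assumption.

The next result explains why (b) is not stated for an explicit gradient step.

**Proposition 3.5.** Let $W$ have rank $r$, and let $G\mapsto W^+(G)\in\mathcal M$ be continuous on $\mathcal T$. There is a nonzero $G\in\mathcal T$ such that the loss $\mathcal L(X)=\frac12\|X-W+G\|^2$ satisfies

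$$\mathcal L(W^+(G))\ge(1-2/\kappa)\,\mathcal L(W).$$

This loss has gradient $G$ at $W$, with $\mu=\beta=1$, $\mathcal L^*=0$ and $\alpha\ge1$. The proposition applies to a fixed-step gradient update at any point of differentiability of any continuous parameterization, including ours. It concerns a single step and does not exclude fast convergence over many steps.

## 4 Conclusion

Arbitrary singular values in the forward pass are compatible with bounded anisotropy in the exact backward pass. A semialgebraic parameterization of finite distortion exists precisely when both layer dimensions exceed $r$ by at least two. Its distortion and its parameter overhead can then be bounded by polynomials in $r$ alone.

**Limitations.** The bound $O(r^{18})$ is not optimized and is too large to predict practical performance. We do not know whether an absolute constant is possible. Stationarity is preserved in the sense of descent slopes, and we make no claim about Clarke-critical points on the creases. The neighborhood in Theorem 3.4(a) depends on $\theta^*$ and may shrink as $\kappa$ grows. Problem (7) is nonconvex, and we do not give an efficient solver for it. We do not analyze Adam or stochastic gradients.

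# Appendix

- Section A proves that Fold-LoRA has the distortion stated in Theorem 3.2(a).
- Section B proves the obstruction in Theorem 3.2(b).
- Section C proves Corollary 3.3 and Theorem 3.4.
- Section D proves Proposition 3.5.

## A Proof of Theorem 3.2(a)

### A.1 Rotations from a Ball

Write $\Pi_V$ for the orthogonal projection onto $V$.

**Lemma A.1.** For subspaces $V\subset\mathbb R^k$ with $\dim V\ge3$, there are $(C\sqrt r,Cr^4)$-quotients $\gamma_V:\mathbb B\to SO(V)$ with $\gamma_V(0)=I$. The map $(\Pi_V,z)\mapsto\gamma_V(z)$ is semialgebraic. If $\dim V=\dim V'$, then

$$\|\gamma_V(z)-\gamma_{V'}(z)\|\lesssim\sqrt r\,\|z\|\,\|\Pi_V-\Pi_{V'}\|. \tag{8}$$

*Proof.* Let $d=\dim V$. In Steps 1–3, all matrices act on $V$.

**Step 1: chains and bending.** For skew $y$ with $\|y\|\le1/8$, put

$$b(y)=y+(I+y^2)^{1/2},\qquad a(y)=b(y)^2=I+2y^2+2y(I+y^2)^{1/2}.$$

Both are rotations, and $\|a-I\|=\|b-b^\top\|=2\|y\|$. By the normal form of a rotation, $a(\cdot)$ is a bijection onto the rotations within distance $1/4$ of $I$. Write $\operatorname{skew}X=(X-X^\top)/2$. The binomial series gives

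$$\|y-y'\|\le\|\operatorname{skew}(a(y)-a(y'))\|\le\|a(y)-a(y')\|\le3\|y-y'\|. \tag{9}$$

A *chain* is a tuple $y=(y_1,\dots,y_p)$ of skew matrices with $\|y\|\le1/8$. With $a_i=a(y_i)$ and $b_i=b(y_i)$, its endpoint and energy are

$$\pi(y)=a_1\cdots a_p,\qquad \mathcal E(y)=\|y\|^2=\tfrac12\sum_i(d-\operatorname{tr}a_i).$$

The map $\pi$ is $3\sqrt p$-Lipschitz.

A *bending* is a tuple $v=(v_0,\dots,v_p)$ of skew matrices with $v_0=v_p=0$. It generates the linear flow $a_i\mapsto e^{-tv_{i-1}}a_ie^{tv_i}$, which preserves the endpoint. The generator has operator norm at most $2\|v\|$, and it moves a tuple of rotations at speed at most $2\|v\|$. Write $\partial_v$ for differentiation along this flow. Then

$$\partial_v\mathcal E=\tfrac12\sum_{i=1}^{p-1}\operatorname{tr}\big(v_i(a_{i+1}-a_i)\big),\qquad
\partial_v^2\mathcal E=-\tfrac12\sum_{i=1}^p\operatorname{tr}\big(v_{i-1}^2a_i-2v_{i-1}a_iv_i+a_iv_i^2\big). \tag{10}$$

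These are linear forms in $(a_i)$ of norms at most $\|v\|$ and $2\|v\|^2$. On chains, it follows that $|\partial_v^2\mathcal E|\le2\|v\|^2$ and $|\partial_v^3\mathcal E|\le4\|v\|^3$.

Let $\varepsilon=c_2/k^2$, where the small absolute constant $c_2$ is chosen last. Define

$$q(y)=\min_{\|v\|\le\varepsilon}\big(\partial_v\mathcal E+\partial_v^2\mathcal E\big),\qquad h=\mathcal E+q,\qquad \mathcal K=\{\text{chains }y:h(y)\le1/256\}.$$

The function $q$ is nonpositive and $4\varepsilon$-Lipschitz. Also $q(0)=0$, because $0$ minimizes $\mathcal E$. Hence $h$ is 1-Lipschitz, and $\mathcal K$ lies between the balls of radii $1/16$ and $1/12$.

**Step 2: long chains can be shortened.** We claim that

$$q(y)\le-c_1\varepsilon^2/k^2\qquad\text{if }\|y\|\ge1/16, \tag{11}$$

where $c_1\in(0,1]$ does not depend on $c_2$.

Suppose first that $\|y_{i+1}-y_i\|\ge p^{-3/2}/32$ for some $i$. Taking $v$ supported at $i$ and using (9) gives

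$$q\le-\varepsilon p^{-3/2}/64+2\varepsilon^2\le-\varepsilon^2.$$

Otherwise every $\|y_i\|$ is at least $p^{-1/2}/32$, because the largest is at least $p^{-1/2}/16$. Let $w$ range over the matrices $e_je_l^\top-e_le_j^\top$, $j<l$, formed from an orthonormal basis of $V$. For every such basis and every matrix $M$,

$$\sum_w wMw=M^\top-(\operatorname{tr}M)I. \tag{12}$$

For each $w$, set $w_0=w$ and $w_i=b_i^\top w_{i-1}b_i$. Take the bending $v_i=\phi_iw_i$, where $\phi_i=\min(i,p-i)$. By (12),

$$\sum_w w_i^2=-(d-1)I,\qquad \sum_w\operatorname{tr}(w_{i-1}a_iw_i)=\sum_w\operatorname{tr}(w_{i-1}b_iw_{i-1}b_i)=d-(\operatorname{tr}b_i)^2.$$

Substituting into (10) and using $\operatorname{tr}a_i=d-2\|y_i\|^2$, we get

$$2\sum_w\partial_v^2\mathcal E=\sum_i\Big[(d-1)(\operatorname{tr}a_i)(\phi_i-\phi_{i-1})^2+2\phi_{i-1}\phi_i\,\varrho_i\Big],$$

where $\varrho_i=d^2-2(d-1)\|y_i\|^2-(\operatorname{tr}b_i)^2$.

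Since $\sqrt{1-x}\ge1-0.6x$ on $[0,1/2]$, we have $\operatorname{tr}b_i\ge d-0.6\|y_i\|^2$. As $d\ge3$,

$$\varrho_i\le(2-0.8d)\|y_i\|^2\le-\tfrac2{15}\,d\,\|y_i\|^2\le-cd/p.$$

Also $\sum_i\phi_{i-1}\phi_i\ge cp^3$. Therefore $2\sum_w\partial_v^2\mathcal E\le d^2p-cdp^2$, which is at most $-cdp^2/2$ once $C_0$ is large.

There are fewer than $d^2$ choices of $w$, and each gives $\|v\|^2\le p^3$. One of them therefore satisfies

$$\partial_v^2\mathcal E\le-c\|v\|^2/(dp)\le-c_1\|v\|^2/k^2.$$

Rescale this $v$ to norm $\varepsilon$, and choose its sign so that $\partial_v\mathcal E\le0$. This proves (11).

**Step 3: lifting inside $\mathcal K$.** Let $1/16\le\|y\|<1/8$, and let $v$ attain the minimum in $q(y)$. Along the flow of $v$, we have $h\le\mathcal E+\partial_v\mathcal E+\partial_v^2\mathcal E$, with equality at time zero. The right side has initial derivative

$$q(y)+\partial_v^3\mathcal E\le-c_1\varepsilon^2/k^2+4\varepsilon^3\le-2\varepsilon\lambda,\qquad \lambda:=\frac{c_1\varepsilon}{4k^2}\ge ck^{-4}.$$

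By (9), the chain moves at speed at most $2\varepsilon$. Thus $h$ can be decreased at rate $\lambda$ per unit distance without moving the endpoint.

Now let $y\in\mathcal K$ and $g'\in SO(V)$, with $\delta=\|g'-\pi(y)\|\le\lambda/100$. Replacing $a_p$ by $a_p\pi(y)^\top g'$ gives a chain $\tilde y$ with

$$\pi(\tilde y)=g',\qquad \|\tilde y-y\|\le\delta,\qquad h(\tilde y)\le1/256+\delta.$$

As in Ekeland's principle [8], minimize

$$(h(y')-1/256)_++\tfrac\lambda2\|y'-\tilde y\|$$

over the compact set of chains with endpoint $g'$. Comparison with $\tilde y$ shows that a minimizer satisfies $\|y'-y\|\le3\delta/\lambda$, so $\|y'\|<1/8$. If $h(y')>1/256$, then $\|y'\|>1/16$, and the flow above lowers the objective. Hence $y'\in\mathcal K$.

Any two rotations are joined by a geodesic whose length is less than twice their distance. Subdividing it extends the lift to arbitrary $g'$. Thus $\pi:\mathcal K\to SO(V)$ is a $(C\sqrt r,Cr^4)$-quotient.

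**Step 4: passing to the round ball.** For a unit tuple $u$, the function $t\mapsto h(tu)$ increases at rate at least $1/10$ on $[1/16,1/8]$. So $\mathcal K$ is star-shaped, with a $C$-Lipschitz radial function taking values in $[1/16,1/12]$. Its gauge $\rho$ is therefore $C$-Lipschitz and comparable to the norm.

For a tuple $z$ of skew $k\times k$ matrices, let $z_V=(\Pi_Vz_i\Pi_V)_i$ and $\rho'(z)=\max\{\rho(z_V),\|z-z_V\|\}$. The radial map $z\mapsto z\|z\|/\rho'(z)$ is $C$-bi-Lipschitz from $\mathbb B$ onto $\{\rho'\le1\}$. This set is the product of $\mathcal K$ and a ball. Hence

$$\gamma_V(z)=\pi\big(z_V\|z\|/\rho'(z)\big),\qquad\gamma_V(0)=I,$$

is a quotient with the stated constants. It is defined by a first-order formula, since the expressions in (10) are polynomials.

The construction commutes with orthogonal conjugation, so $\gamma_{OV}(z)=O\gamma_V(O^\top zO)O^\top$. Rotating through the principal angles [7] gives $O$ with $OV=V'$ and $\|O-I\|\le\sqrt2\|\Pi_V-\Pi_{V'}\|$. Now (8) follows from $\|O^\top zO-z\|\le2\|O-I\|\|z\|$ and $\|\gamma_V(z)-I\|\lesssim\sqrt r\|z\|$. ∎

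### A.2 One Rotation per Scale

**Lemma A.2.** The map $\Gamma$ in (3) is a $(Cr^3,Cr^{17/2})$-quotient from $\{(S,\xi):S\succ0,\ \|\xi_j\|\le\lambda_j(S)\text{ for all }j\}$ onto the $k\times r$ matrices of rank $r$.

*Proof.* **Step 1: the Lipschitz bound.** Take two points at distance $\Delta$, and mark the second by primes. Write $\Pi_j=\Pi_{V_j}$ and $z_j=\chi_j\xi_j/s_j$. Extend $S$ and $S'$ by zero to $\mathbb R^k$.

We have $s_i\Pi_j'u_i=S'\Pi_j'u_i+\Pi_j'(S-S')u_i$ and $\|S'\Pi_j'\|_2=s_j'\le s_j+\Delta$. Hence

$$(s_i-s_j)\|\Pi_j'u_i\|\le2\Delta\qquad(i<j). \tag{13}$$

Since $\|\Pi_j-\Pi_j'\|^2=2\sum_{i<j}\|\Pi_j'u_i\|^2$, the definition of $\chi_j$ gives

$$\|z_j\|\,\|\Pi_j-\Pi_j'\|\le\chi_j\|\Pi_j-\Pi_j'\|\lesssim r^{3/2}\Delta/s_j.$$

Whenever $\|x'\|\le s'$, we have $\|x/s-x'/s'\|\le(\|x-x'\|+|s-s'|)/s$. Apply this to $\xi_j/s_j$ and to $\chi_j=\min\{s_j,r(s_{j-1}-s_j)\}/s_j$. It gives $\|z_j-z_j'\|\lesssim r\Delta/s_j$. By Lemma A.1,

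$$\|g_j-g_j'\|\lesssim r^2\Delta/s_j. \tag{14}$$

With $Y_j=g_{j+1}\cdots g_rES$, telescoping gives

$$\|\Gamma'-\Gamma\|\le\Delta+\sum_j\|(g_j'-g_j)Y_j\|.$$

The vectors $Y_ju_i$ are orthogonal and have lengths $s_i$. By (14), those with $s_i<2s_j$ together contribute at most $Cr^2\Delta$ to the $j$th norm.

If $s_i\ge2s_j$, then $i<j$, so $g_j,\dots,g_r$ fix $u_i$. By (13),

$$\|(g_j'-g_j)Y_ju_i\|=s_i\|(g_j'-I)u_i\|\le2s_i\|\Pi_j'u_i\|\le8\Delta.$$

Summing over $j$ gives the Lipschitz constant $Cr^3$.

**Step 2: lifting with $S$ fixed.** Let the target $\Gamma'$ satisfy $|\Gamma'|=S$, and put $\delta=\|\Gamma'-\Gamma(S,\xi)\|$ and $g=g_1\cdots g_r$. The vectors $f_i=g^\top\Gamma'u_i/s_i$ are orthonormal, and $\sum_is_i^2\|f_i-u_i\|^2=\delta^2$.

For each $i\le r$, there is $R_i\in SO(\mathbb R^k)$ with

$$R_iu_l=f_l\quad(l\le i),\qquad \|R_i-I\|\lesssim\sqrt r\,\delta/s_i.$$

Indeed, if $\delta/s_i\ge1/10$, any rotation with the first property will do. Otherwise let $F=[f_1\cdots f_i]$ and $U=[u_1\cdots u_i]$. The matrix $FU^\top+(I-FF^\top)(I-UU^\top)$ lies within $2\delta/s_i$ of $I$. Its polar factor is a rotation, maps $U$ to $F$, and lies within $4\delta/s_i$ of $I$.

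Put $R_0=I$ and $O_i=R_{i-1}^\top R_i$. Then $O_i\in SO(V_i)$, $\|O_i-I\|\lesssim\sqrt r\,\delta/s_i$, and $O_1\cdots O_r=R_r$.

For $i=1,\dots,r$ in turn, let $j\le i$ be the largest index with $\chi_j=1$. Then $s_j\le(1+1/r)^rs_i\le3s_i$. Because the spaces $V_l$ are nested, both $O_i$ and the current product $R=g_{j+1}\cdots g_r$ lie in $SO(V_j)$. By Lemma A.1, we can replace $g_j$ by $g_jRO_iR^\top$ by moving $\xi_j$ a distance at most

$$Cr^4s_j\|O_i-I\|\lesssim r^{9/2}\delta.$$

This multiplies $g_1\cdots g_r$ on the right by exactly $O_i$, so no error passes to the next scale. After $r$ such moves, the output is $gR_rES=\Gamma'$. The total movement is at most $Cr^{11/2}\delta$.

**Step 3: general targets.** For any $\Gamma'$ of rank $r$ at distance $\delta$, first move to $S'=|\Gamma'|$ and $\xi_j'=\xi_js_j'/s_j$. By (1) and the Hoffman–Wielandt inequality $\sum_j(s_j-s_j')^2\le\|S-S'\|^2$, this move has length at most $2\delta$. By Step 1, the new output is within $Cr^3\delta$ of $\Gamma'$. Now apply Step 2. ∎

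### A.3 The Remaining Rows

**Lemma A.3.** Let $P\succ0$ and $H=P/2-\mathsf S(P,Z)$.

1. For $t\ge0$, we have $\mathsf S(P+tI,Z)\succeq\mathsf S(P,Z)+\frac t2I$.
2. If $\mathsf S(P,Z)\succeq0$, then $\|ZP^{-1}\|\le\sqrt r$.
3. On the set $\{P\succ0,\ \|ZP^{-1}\|\le3\sqrt r\}$, we have $\|P^{-1}H\|\le9r$, and $\mathsf S$ is $Cr$-Lipschitz.

*Proof.* Equation (4) says that $PH+HP=Z^\top Z$. Thus

$$H=\int_0^\infty e^{-uP}Z^\top Ze^{-uP}\,du\succeq0.$$

Replacing $P$ by $P+tI$ multiplies the integrand by $e^{-2ut}$, which gives item 1.

Work in an eigenbasis of $P$, with eigenvalues $p_i$, and put $\hat Z=ZP^{-1}$. Then

$$H_{ij}=\frac{p_ip_j}{p_i+p_j}(\hat Z^\top\hat Z)_{ij}.$$

If $H\preceq P/2$, the diagonal entries show that each column of $\hat Z$ has norm at most one. This is item 2. The formula also gives $\|P^{-1}H\|\le\|\hat Z\|^2$.

For two points, write $\Delta H=H'-H$, and similarly for $P$ and $Z$. Subtracting their equations gives $P\,\Delta H+\Delta H\,P'=PM_1+M_2P'$, where

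$$M_1=\hat Z^\top\Delta Z-P^{-1}H\,\Delta P,\qquad M_2=\Delta Z^\top\hat Z'-\Delta P\,H'P'^{-1}.$$

Use an eigenbasis of $P$ on the left and one of $P'$ on the right. Each entry of $\Delta H$ is then a convex combination of the corresponding entries of $M_1$ and $M_2$. Hence $\|\Delta H\|\le\|M_1\|+\|M_2\|$, which gives item 3. ∎

Let $\mathcal X_m$ be the set of $m\times r$ matrices whose top $k$ rows have rank $r$.

**Lemma A.4.** For admissible $(P,Z,\xi)$, put $S=\mathsf S(P,Z)$, $B=[\Gamma(S,\xi);Z]$ and $X=B|B|^{-1}P$. Then $|X|=P$, and $(P,Z,\xi)\mapsto X$ is a $(Cr^4,Cr^{21/2})$-quotient onto $\mathcal X_m$.

*Proof.* **Step 1: the Lipschitz bound.** Let $M=P-S=P/2+H\succ0$. By (4), $M^2=S^2+Z^\top Z$, so $M=|B|$. In particular,

$$\|BM^{-1}\|_2=1,\qquad \|M^{-1}P\|_2\le1+\|M^{-1}S\|_2\le2.$$

By Lemmas A.2 and A.3, $B$ and $M$ are $Cr^4$-Lipschitz. The bound for $X$ now follows from the identity

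$$B'M'^{-1}P'-BM^{-1}P=\Delta B\,M'^{-1}P'+BM^{-1}\big(\Delta P-\Delta M\,M'^{-1}P'\big). \tag{15}$$

**Step 2: recovering $B$ from $X$.** The top block of $X$ is $X_{\rm top}=g_1\cdots g_rE\,SM^{-1}P$. Since $SM^{-1}P=S+SM^{-1}S\succ0$, we have $T:=|X_{\rm top}|=SM^{-1}P$ and $X\in\mathcal X_m$. Therefore $T+P=PM^{-1}P$, and

$$B=X(T+P)^{-1}P. \tag{16}$$

Conversely, take any $X'\in\mathcal X_m$. Put $P'=|X'|$ and $T'=|X'_{\rm top}|$, and define $B'=[\Gamma';Z']$ by (16). Let

$$M'=P'(T'+P')^{-1}P',\qquad S'=P'-M'=T'(T'+P')^{-1}P'.$$

The matrix $S'=(T'^{-1}+P'^{-1})^{-1}$ is a parallel sum [1] and is positive definite. From $B'=X'P'^{-1}M'$ and $\Gamma'=X'_{\rm top}T'^{-1}S'$, we get $|B'|=M'$ and $|\Gamma'|=S'$. Hence $(P'-S')^2=S'^2+Z'^\top Z'$, which says that $S'=\mathsf S(P',Z')$. Also $X'=B'|B'|^{-1}P'$.

**Step 3: lifting.** At both points, Lemma A.3 gives

$$\|X(T+P)^{-1}\|=\|(T+P)^{-1}P\|=\|P^{-1}M\|\lesssim r.$$

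Apply (15) with $(X,T+P)$ in place of $(B,M)$, and use (1). This gives $\|B'-B\|\lesssim r^2\|X'-X\|$.

Now lift $\Gamma'$ by Lemma A.2. The first coordinate of the lift must be $|\Gamma'|=S'$. We obtain an admissible triple $(P',Z',\xi')$ that maps to $X'$ and lies within $Cr^{21/2}\|X'-X\|$ of $(P,Z,\xi)$. ∎

### A.4 Sharing the Core and Folding

*Proof of Theorem 3.2(a).* **Step 1: balanced pairs.** Let $\mathcal B=\{(X,Y)\in\mathcal X_m\times\mathcal X_n:|X|=|Y|\}$. The map $\theta\mapsto(Q_BP,Q_AP)$ is a $(Cr^4,Cr^{21/2})$-quotient from $\Omega$ onto $\mathcal B$. Indeed, the two lifts supplied by Lemma A.4 have the same core $P'=|X'|=|Y'|$.

Let $\mathcal M_0$ be the dense subset of $\mathcal M$ on which the upper-left $k\times k$ block has rank $r$. Map $(X,Y)\in\mathcal B$ to $W=X|X|^{-1}Y^\top\in\mathcal M_0$. For the stacked matrix $\Xi=[X;Y]$,

$$\mathcal H:=|\Xi^\top|=\frac1{\sqrt2}\begin{bmatrix}|W^\top|&W\\W^\top&|W|\end{bmatrix}.$$

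By (1),

$$\|W-W'\|\le\|\mathcal H-\mathcal H'\|\le\sqrt2\|\Xi-\Xi'\|,\qquad \|\mathcal H-\mathcal H'\|\le\sqrt3\|W-W'\|.$$

Given $W'\in\mathcal M_0$, its SVD provides a preimage $\Xi'$, and $\Xi'O$ is a preimage for every orthogonal $O$. With $\|\cdot\|_*$ the nuclear norm,

$$\begin{aligned}\min_O\|\Xi-\Xi'O\|^2&=\|\Xi\|^2+\|\Xi'\|^2-2\|\Xi^\top\Xi'\|_*\\&=\|\mathcal H\|^2+\|\mathcal H'\|^2-2\|\mathcal H\mathcal H'\|_*\le\|\mathcal H-\mathcal H'\|^2.\end{aligned}$$

So $\mathcal B\to\mathcal M_0$ is a $(\sqrt2,\sqrt3)$-quotient, and $\Psi:\Omega\to\mathcal M_0$ is a $(Cr^4,Cr^{21/2})$-quotient.

The extension $\Psi:\overline\Omega\to\mathcal M$ has the same constants. To lift a target, approximate the starting point in $\Omega$ and the target in $\mathcal M_0$. The resulting lifts are bounded, and any limit point is the required lift.

**Step 2: $\overline\Omega$ is a Lipschitz epigraph.** Let $\theta\in\Omega$, let $\theta'$ be arbitrary, and put $\delta=\|\theta'-\theta\|$. We claim that

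$$\theta'+t\iota\in\Omega\qquad\text{for all }t\ge Cr\delta. \tag{17}$$

For $\delta=0$, this follows from Lemma A.3(1). Otherwise consider either triple, and put $P_1=P+2\delta I$ and $P_1'=P'+2\delta I\succeq\delta I$. Then

$$\|ZP_1^{-1}\|\le\sqrt r,\qquad\|Z'P_1^{-1}\|\le\sqrt r+\tfrac12,\qquad\|P_1P_1'^{-1}\|_2\le2.$$

So Lemma A.3(3) applies to $(P_1,Z)$ and $(P_1',Z')$. Combining it with Lemma A.3(1), for $t\ge2\delta$ we get

$$\mathsf S(P'+tI,Z')\succeq\mathsf S(P,Z)+(t/2-Cr\delta)I.$$

Since $\|\xi_j'\|\le\|\xi_j\|+\delta$, this proves (17).

We have $\iota\in\Omega$ and $\tau(\theta)\ge-\lambda_r(P)$. Together with (17), this shows that $\tau$ is finite and $Cr$-Lipschitz, and that $\overline\Omega=\{\tau\le0\}$. By definition, $\tau(\theta+t\iota)=\tau(\theta)-t$.

**Step 3: the fold.** The map $\mathsf R(\theta)=\theta+2\tau(\theta)\iota$ is a $Cr^{3/2}$-Lipschitz involution that reverses the sign of $\tau$. The fold $\theta\mapsto\theta+2\tau(\theta)_+\iota$ has the same Lipschitz bound. It equals the identity on $\overline\Omega$ and $\mathsf R$ elsewhere.

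Lift a target $\omega'\in\overline\Omega$ to $\omega'$ if $\theta\in\overline\Omega$, and to $\mathsf R(\omega')$ otherwise. This shows that the fold is a $(Cr^{3/2},Cr^{3/2})$-quotient from $\mathbb R^N$ onto $\overline\Omega$.

Its composition with $\Psi$ is a $(Cr^{11/2},Cr^{12})$-quotient. Since $\mathcal M$ is a cone, the normalization in (6) gives a $(1,D)$-quotient with $D\le Cr^{35/2}\le Cr^{18}$. The number of parameters is

$$N=\tfrac12r(r+1)+r(m+n-2k)+rpk(k-1)\le r(m+n)+Cr^4.$$

Every step is defined by a first-order formula, so $\Phi$ is semialgebraic. The maps $\mathsf S,\Gamma,\Psi,\tau$ are positively homogeneous, and hence so is $\Phi$. ∎

## B Proof of Theorem 3.2(b)

*Proof.* By transposition, assume $m=r+1\le n$. Suppose that $\Phi$ is a semialgebraic quotient onto $\mathcal M$. Let $\mathcal C$ be the cone of $2\times(n-r+1)$ matrices of rank at most one. Its dimension is $n-r+2\ge3$. We use Federer's method of dimension reduction [9].

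**Step 1: blowing up.** Let $f$ be a semialgebraic Lipschitz map into $\mathcal C$, defined near a point $z$ with $f(z)=0$. Suppose that $f$ has the lifting property for starting points near $z$ and targets near $0$. The limit

$$f_z(x)=\lim_{t\downarrow0}f(z+tx)/t$$

exists by semialgebraicity, and it is locally uniform by the Lipschitz bound. The map $f_z$ is semialgebraic, Lipschitz and positively homogeneous. It is a quotient onto $\mathcal C$: lift $tY$ from $z+tx$, rescale, and take a convergent subsequence.

Choose $z$ with $\Phi(z)=\operatorname{diag}(I_{r-1},0)$. For $x$ near $z$, let $f(x)\in\mathcal C$ be the Schur complement of the leading $(r-1)\times(r-1)$ block of $\Phi(x)$. For $r=1$, take $f=\Phi$. Adding $Y-f(x)$ to the lower-right block of $\Phi(x)$ gives a matrix in $\mathcal M$ with Schur complement $Y$. So $f$ has the local lifting property, and $f_z$ is a homogeneous semialgebraic quotient onto $\mathcal C$.

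**Step 2: reducing the dimension.** Among all homogeneous semialgebraic quotients $f:\mathbb R^\ell\to\mathcal C$, choose one with $\ell$ minimal. Lipschitz maps do not raise dimension, so $\ell\ge3$.

Suppose that $f(z)=0$ for some $z\ne0$. For every real $s$, homogeneity gives

$$f_z(x+sz)=\lim_{t\downarrow0}\frac{1+ts}{t}\,f\Big(z+\frac{t}{1+ts}\,x\Big)=f_z(x).$$

The restriction of $f_z$ to $z^\perp$ is then a quotient, which contradicts minimality. Thus $f$ vanishes only at $0$.

**Step 3: the obstruction.** The column space of $f(x)$ is a line in $\mathbb R^2$. It defines a continuous map from $\mathbb R^\ell\setminus\{0\}$ to a circle. The domain is simply connected, so this map has a continuous real-valued angle. The angle is constant on rays and therefore attains a maximum at some $x$.

Rotate the columns of $f(x)$ by a small positive angle, and lift the result. This gives points arbitrarily close to $x$ with a larger angle, a contradiction. ∎

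## C Proofs of Corollary 3.3 and Theorem 3.4

*Proof of Corollary 3.3.* The map $\Phi$ is open onto $\mathcal M$. Hence the preimage of the matrices of rank below $r$ is a closed semialgebraic set with empty interior, and so it is null. Remove it, together with a closed null set outside which $\Phi$ is analytic, to obtain $\Theta_0$.

On $\Theta_0$, we have $\|J\|_2\le1$ and $\operatorname{range}J\subset\mathcal T$. Given $\dot W\in\mathcal T$, take a curve $W(t)\in\mathcal M$ with this initial velocity, and lift each $W(t)$ from $\theta$ to a point $\theta(t)$. Any limit point $v$ of $(\theta(t)-\theta)/t$ satisfies $Jv=\dot W$ and $\|v\|\le D\|\dot W\|$. This proves (2).

For (b), the Lipschitz bound maps a sequence converging to $\theta$ to one converging to $W$, without increasing distances. Lifting does the reverse and increases distances by a factor of at most $D$. Both operations preserve the values of the loss. The slope inequalities and the equivalence of local minimizers follow. ∎

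*Proof of Theorem 3.4.*

**(a)** Put $f=\mathcal L\circ\Phi-\mathcal L(W^*)$. Its Hessian at $\theta^*$ is $J^\top\nabla^2\mathcal L(W^*)J\preceq\beta I$, so $\nabla^2f\preceq1.1\beta I$ nearby. The point $W^*$ is a nondegenerate minimizer on the rank-$r$ manifold. Taylor expansion there gives $\|\mathcal P_{\mathcal T}G\|^2\ge1.5\mu f\ge0$ near $\theta^*$.

By (2), a step within this neighborhood satisfies

$$f(\theta_{t+1})\le f(\theta_t)-\frac{0.45}{\beta}\|\nabla f(\theta_t)\|^2\le\Big(1-\frac{\mu}{2\beta D^2}\Big)f(\theta_t).$$

The first inequality also bounds the step length by $C\sqrt{f(\theta_t)/\beta}$. These bounds decay geometrically, and their sum tends to zero as $\theta_0\to\theta^*$. By induction, the iterates stay in the neighborhood.

**(b)** Put $K=D^2/\eta$. Smoothness and the Lipschitz bound give the first inequality below. Comparing $\theta_{t+1}$ in (7) with a lift of any $W'\in\mathcal M$ gives the second:

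$$\begin{aligned}\mathcal L_{t+1}-\mathcal L_t&\le\langle G_t,W_{t+1}-W_t\rangle+\frac1{2\eta}\|\theta_{t+1}-\theta_t\|^2\\&\le\langle G_t,W'-W_t\rangle+\frac K2\|W'-W_t\|^2.\end{aligned} \tag{18}$$

As in [19], both $W_t-\Pi_{\rm col}G_t/K$ and $W_t-G_t\Pi_{\rm row}/K$ lie in $\mathcal M$. The better of the two gives

$$\mathcal L_{t+1}-\mathcal L_t\le-\frac{\alpha_t}{4K}\|G_t\|^2. \tag{19}$$

The Polyak–Łojasiewicz inequality completes the proof.

**(c)** Now $K=D^2\ge1$. Drop the index $t$, and write $W=\sum_{i\le r}\sigma_iu_iv_i^\top$, allowing zero singular values. Use the spans of these vectors for $\Pi_{\rm col}$ and $\Pi_{\rm row}$. Put

$$a=\sqrt\alpha\,\|G\|,\qquad G_\perp=(I-\Pi_{\rm col})\,G\,(I-\Pi_{\rm row}).$$

Then $\|G-G_\perp\|\le a$ and $\mathcal L(W)=\|G\|^2/2$. If $a\ge\|G\|/(8K\sqrt r)$, the claim follows from (19).

Otherwise, let $(\nu,u,v)$ be a leading singular triple of $G_\perp$. This matrix is a compression of $-W^*$, so its rank is at most $r$. Hence

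$$\nu\ge\|G\|/(2\sqrt r),\qquad a\le\nu/(4K).$$

The matrix $W-G_\perp$ is within $a$ of $W^*$, so

$$\min(\sigma_r,\nu)\le\sigma_{r+1}(W-G_\perp)\le a.$$

Thus $\sigma_r\le a$. Take $W'=W-\sigma_ru_rv_r^\top-(\nu/K)uv^\top\in\mathcal M$. Since $|u_r^\top Gv_r|\le a$, the last line of (18) is at most

$$\frac32Ka^2-\frac{\nu^2}{2K}\le-\frac{\nu^2}{4K}\le-\frac{\|G\|^2}{16Kr}.$$

This decrease is larger than the one claimed. ∎

## D Proof of Proposition 3.5

*Proof.* Write $W=\sum_{i\le r}\sigma_iu_iv_i^\top$ and $W_-=W-\sigma_ru_rv_r^\top$. On the sphere $\{G\in\mathcal T:\|G\|=\sigma_1\}$, define

$$F(G)=\mathcal P_{\mathcal T}\big(W^+(G)-W_-\big).$$

Choose unit vectors $u\perp u_1,\dots,u_r$ and $v\perp v_1,\dots,v_r$. Suppose that $F(G)=t(u_rv^\top+uv_r^\top)$ for some $t>0$. The compression of $W^+(G)$ to the frames $(u_1,\dots,u_r,u)$ and $(v_1,\dots,v_r,v)$ would then be

$$\operatorname{diag}(\sigma_1,\dots,\sigma_{r-1})\oplus\begin{bmatrix}0&t\\t&*\end{bmatrix},$$

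which has rank $r+1$. So $F$ misses a ray.

If $\langle G,F(G)\rangle<0$ on the whole sphere, then $-\sigma_1F/\|F\|$ would be homotopic to the identity and hence surjective. This is impossible, so some $G$ satisfies $\langle G,F(G)\rangle\ge0$. For this $G$, we have $\langle G,W^+(G)-W\rangle\ge-\sigma_1\sigma_r$. Therefore

$$\mathcal L(W^+(G))\ge\tfrac12\sigma_1^2-\sigma_1\sigma_r=(1-2/\kappa)\,\mathcal L(W).$$

∎
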